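# The Parity Basis Is Optimal: A Converse to Goldreich–Levin

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kushilevitz–Mansour algorithm learns boolean functions of small $L_1$ norm in the parity basis. Boneh extended it to bases arising from group representations, and proposed learning new classes by finding a basis in which they have small norm.

We determine the power of this method for every class that is closed under adding irrelevant variables. Among all orthonormal bases, the parity basis is optimal up to vanishing error, both for the $L_1$ norm and for $k$-term approximation. It is also optimal, up to a polynomial, among all dictionaries of any size in which the large coefficients of a function can be listed in polynomial time. Consequently, Fourier lower bounds for DNF hold in every such dictionary, and Mansour's conjecture does not depend on the basis. The limitation disappears if the group may depend on the target: we give a polynomial time algorithm for functions of small norm over an unknown product of groups of bounded order.

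## 1 Introduction

Many learning algorithms expand the target in parity functions and then search for the large coefficients. The search is due to Goldreich and Levin [10] and to Kushilevitz and Mansour [16], and we call it the KM algorithm. It underlies the learning of decision trees [16, 12] and of DNF [13]. Throughout, *learning* means using membership queries to find, with high probability, a hypothesis with error at most $\epsilon$ under the uniform distribution.

Boneh [4] asked whether other bases can do more. He observed that a class $\mathcal F$ is learnable whenever some orthonormal basis $B$ has two properties:

1. The members of $\mathcal F$ have polynomial $L_1$ norm with respect to $B$.
2. The large $B$-coefficients of a boolean function can be listed in polynomial time.

He established property 2 for bases built from representations of $p$-groups. This left the problem of finding a basis with property 1 for a class of interest. We settle that problem for all classes of the following kind.

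**Definition 1.1** *A class of boolean functions is* padding-closed *if inserting irrelevant variables into a member, at any positions, gives another member. If the class has a size measure, the size must not increase.*

Decision trees, DNF, halfspaces, circuits and polynomials are all padding-closed. So are ordered branching programs, with width as the size. Boneh's decision trees over one fixed group need not be, since the group assigns fixed roles to the variables.

Our first result (Theorem 3.1) concerns property 1 alone. Take any function $f$ of $n$ variables and any orthonormal basis on polynomially more variables, and pad $f$ at random. The expected $L_1$ norm in that basis is at least $1-o(1)$ times the Fourier $L_1$ norm of $f$. Moreover, for all $k$ at once, the $k$ largest coefficients carry at most $o(1)$ more weight than the $k$ largest Fourier coefficients.

Our main result (Theorem 4.1) drops orthogonality, linear independence and every bound on the number of basis functions. It keeps only what property 2 forces: a function can have only polynomially many large coefficients. We show that *if a padding-closed class has properties 1 and 2 in any dictionary at all, then the original KM algorithm already learns it in polynomial time.* Approximation in absolute error and in hinge loss transfers in the same way. No computational assumption is used.

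One can still let the group depend on the target. Theorem 5.1 shows that this gains an exponential factor, and that for products of small groups the learner need not be told the group.

The closest earlier results that we know of are those of Kashin [14] and Donoho [7]. They compare a basis with all other orthonormal bases, on classes that allow arbitrary sign changes of the coefficients. Concept classes are far too small to have that symmetry. Klivans and Sherstov [15] bound the dimension of one subspace that approximates a whole class. This does not bound the sparsity of individual members: the parities need exponential dimension, although each has a single coefficient. Random padding is the variable selection used in Sherstov's pattern matrices [18], where it relates degree to rank. Here it relates Fourier sparsity to sparsity in an arbitrary dictionary.

## 2 Padding a function

Let $\mathcal W_n$ be the space of functions $\{0,1\}^n\to\mathbb C$, with inner product $(f,g)=\mathrm E[f\bar g]$ and norm $\|f\|$. Boolean functions take values $\pm1$, and logarithms are to base 2. The parity basis $P$ consists of the functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Write
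$$\hat f(S)=(f,\chi_S),\qquad \lambda(f)=\max_S|\hat f(S)|.$$
For an orthonormal basis $B$, let $L_B(f)=\sum_{b\in B}|(f,b)|$. Let $W_B(f,k)$ be the maximum of $\sum_{b\in K}|(f,b)|^2$ over sets $K\subseteq B$ of size at most $k$.

**Theorem 2.1** ([10, 16]) *Given queries to $f$ with $|f|\le1$, one can list every $S$ with $|\hat f(S)|\ge\theta$, and none with $|\hat f(S)|<\theta/2$, in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ and with failure probability $\delta$. Hence a boolean function with $\sum_{|\hat f(S)|<\theta}\hat f(S)^2\le\epsilon$ can be learned to error $O(\epsilon)$ in time $\mathrm{poly}(n,1/\theta,1/\epsilon)$.*

Let $N=nm$, and name the $N$ variables $x_{i,j}$ for $i\in[n]$, $j\in[m]$. For $f\in\mathcal W_n$ and $\pi\in[m]^n$, define the *padding*
$$f^\pi(x)=f(x_{1,\pi_1},\dots,x_{n,\pi_n}).$$
The map $f\mapsto f^\pi$ is a linear isometry into $\mathcal W_N$. A random $\pi$ is always uniform.

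**Lemma 2.1** *Let $\|g\|\le1$ and $I\subseteq[n]$, and fix $\pi$ outside $I$.*

*(a) If every $S$ with $\hat g(S)\ne0$ is disjoint from $I$, then $g^\pi$ does not depend on $\pi_I$.*

*(b) If every such $S$ contains $I$, then $\sum_{\pi_I}|(g^\pi,b)|^2\le\|b\|^2$ for all $b\in\mathcal W_N$.*

**Proof** Part (a) is immediate. In (b), each parity occurring in $g^\pi$ determines $\pi_I$. The $m^{|I|}$ functions $g^\pi$ are therefore orthogonal, and Bessel's inequality applies. □

## 3 Orthonormal bases

**Theorem 3.1** *Let $0<\eta\le1$ and $m\ge(14n/\eta)^4$. For every orthonormal basis $B$ of $\mathcal W_{nm}$ and every $f\in\mathcal W_n$ with $\|f\|=1$,*
$$\mathrm E_\pi\,L_B(f^\pi)\ge(1-\eta/2)\,L_P(f),$$
$$\mathrm E_\pi\max_{k\ge1}\big[W_B(f^\pi,k)-W_P(f,k)\big]\le4\eta^{1/4}.$$

In particular, suppose some sequence of bases gives $L_1$ norm at most $M(s)$ to all members of size $s$ of a padding-closed class. Letting $\eta\to0$ shows that the parity basis achieves the same bound $M(s)$.

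The proof rests on the fact that a basis element rarely has much overlap with two different padded parities. For a pair $(\pi,b)$, put
$$y_S=(\chi_S^\pi,b),\qquad r=\sum_{S\subseteq[n]}|y_S|.$$
Note that $\sum_b|y_S|^2=1$ and $\sum_S|y_S|^2\le1$.

**Lemma 3.1** *For each $S_1$,*
$$\sum_{(S_2,S_3,S_4)\ne(S_1,S_1,S_1)}\mathrm E_\pi\sum_{b}|y_{S_1}y_{S_2}y_{S_3}y_{S_4}|\le\eta.$$

**Proof** Take two sets $S,T$ and fix $\pi$ outside $I=T\setminus S$. By Lemma 2.1, for each $b$ the number $y_S$ is now fixed, while $|y_T|^2$ has average at most $m^{-|I|}$. Summing over $b$, and exchanging $S$ and $T$ if necessary, gives
$$\mathrm E_\pi\sum_b|y_S|^2|y_T|^2\le m^{-|S\triangle T|/2}.$$

Let $d_{ij}=|S_i\triangle S_j|$. By Cauchy–Schwarz, the term indexed by $S_1,\dots,S_4$ is at most $m^{-(d_{12}+d_{34})/4}$. The same holds for the other two pairings. The geometric mean of the three bounds is $m^{-\sum_{i<j}d_{ij}/12}$.

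A coordinate on which the four sets do not all agree contributes at least 3 to $\sum d_{ij}$. Given $S_1$, each coordinate has one agreeing pattern and seven others. The sum in the lemma is therefore at most
$$(1+7m^{-1/4})^n-1\le e^{\eta/2}-1\le\eta.$$
□

**Proof of Theorem 3.1** Choose $w$ with all $|\hat w(S)|\le1$ and $(f,w)=L_P(f)$. Then $|(w^\pi,b)|\le r\le(2+r^3)/3$. Parseval's identity in the basis $B$ gives
$$L_P(f)\le\sum_b|(f^\pi,b)|\,r\le\frac23L_B(f^\pi)+\frac13\sum_S|\hat f(S)|\sum_b|y_S|\,r^3.$$
By Lemma 3.1, $\mathrm E_\pi\sum_b|y_S|r^3\le1+\eta$. Taking expectations proves the first inequality.

For the second inequality, put $\kappa=\sum_{S\ne T}|\hat f(S)y_S\,\hat f(T)y_T|$, where the sum is over ordered pairs. Using $2|\hat f(S)\hat f(T)|\le|\hat f(S)|^2+|\hat f(T)|^2$ and Lemma 3.1, we get
$$\mathrm E_\pi\sum_b r^2\kappa\le\eta.\tag{1}$$

Set $\delta=\eta^{1/4}$ and $\theta=\eta^{3/8}$. Fix $\pi$, $k$, and a set $K$ of at most $k$ basis elements. Write $f=g+h$, where $g$ keeps the $k_0=\lfloor\delta k\rfloor$ largest Fourier coefficients, or all of them if there are fewer. Then $\lambda(h)\le(\delta k)^{-1/2}$.

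For $b$ with $r\ge\theta$, expanding the square gives
$$|(f^\pi,b)|^2\le|(g^\pi,b)|^2+\sum_S|\hat h(S)y_S|^2+r^2\kappa/\theta^2.$$
For $b$ with $r<\theta$, we have $|(h^\pi,b)|\le\theta/\sqrt{\delta k}$, and so
$$|(f^\pi,b)|^2\le|(g^\pi,b)|^2+2\,|(f^\pi,b)|\,\theta/\sqrt{\delta k}.$$

Now sum over $K$. The weights $\sum_{b\in K}|y_S|^2$ lie in $[0,1]$ and total at most $k$, so the terms involving $\hat h$ contribute at most $W_P(h,k)$. Also $\sum_{b\in K}|(f^\pi,b)|\le\sqrt k$. Hence
$$W_B(f^\pi,k)\le\|g\|^2+W_P(h,k)+\frac{2\theta}{\sqrt\delta}+\frac1{\theta^2}\sum_{b\in B}r^2\kappa.$$
The first two terms add up to $W_P(f,k+k_0)\le W_P(f,k)+\delta$. The third equals $2\eta^{1/4}$. The fourth does not depend on $k$, and by (1) its expectation is at most $\eta^{1/4}$. □

## 4 Learning using dictionaries

A learner could use several bases at once, as suggested in [4], or exponentially many nearly orthogonal functions. The next definition covers both.

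**Definition 4.1** *A* dictionary *is a set $\mathcal D\subseteq\mathcal W_N$ of functions of norm at most 1, called atoms. It has* list exponent $q$ *if, for every $g:\{0,1\}^N\to[-1,1]$ and $0<\theta\le1$, at most $(N/\theta)^q$ atoms satisfy $|(g,b)|\ge\theta$. An* $M$-combination *is a finite sum $\sum c_bb$ of atoms with $\sum|c_b|\le M$.*

Every orthonormal basis has list exponent 2. A polynomial time algorithm writes only polynomially many atoms, so by the next lemma property 2 always forces a constant list exponent.

**Lemma 4.1** *Suppose that for every boolean $g$ at most $T(\theta)$ atoms satisfy $|(g,b)|\ge\theta$. Then for every $g$ with values in $[-1,1]$, at most $(2/\theta)\,T(\theta/2)$ atoms do.*

**Proof** The function $g$ is the average of $g_t=\mathrm{sign}(g-t)$ over $t\in[-1,1]$. If $|(g,b)|\ge\theta$, then $|(g_t,b)|\ge\theta/2$ for at least a $\theta/2$ fraction of $t$. Sum over $b$. □

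We can now state the main theorem.

**Theorem 4.1** *Let $q\ge1$ be an integer, $m\ge(n+1)^{8(q+6)}$ and $A=2(n+1)^{2q+1}$. Let $\mathcal D\subseteq\mathcal W_{nm}$ have list exponent $q$. For every $u:\{0,1\}^n\to[-1,1]$, more than half of all $\pi$ satisfy*
$$\sup_{b\in\mathcal D}|(u^\pi,b)|\le A\,\lambda(u)^{2/3}.$$

Thus a function whose paddings all correlate with atoms must correlate with a parity. The proof is in Section 4.1. We first derive the consequences for learning.

For boolean $f$, define the *loss* of $h$ as
$$\mathrm E_x\max_{s\in J}\,s\,\big(1-f(x)\,\mathrm{Re}\,h(x)\big).$$
The choice $J=[-1,1]$ gives the absolute error, which is used in agnostic learning [12]. The choice $J=[0,1]$ gives the hinge loss, which measures representation by a weighted majority.

**Corollary 4.1** *In the setting of Theorem 4.1, let $f$ be boolean, $M\ge1$ and $0<\epsilon\le1$.*

*(a) Suppose each $f^\pi$ has an $M$-combination $h$ with $\|f^\pi-h\|\le\epsilon$. Then*
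$$\sum_{|\hat f(S)|<\tau}\hat f(S)^2\le4\epsilon^2,\qquad\text{where }\tau=\Big(\frac{\epsilon^2}{2AM}\Big)^3.$$

*(b) For either loss, suppose each $f^\pi$ has an $M$-combination of loss at most $\beta$. Then some real $g$ with $L_P(g)\le(AM/\epsilon)^{3/2}$ has loss at most $\beta+\epsilon$ for $f$.*

**Proof** (a) Let $v$ be the part of $f$ formed by its coefficients of modulus less than $\tau$. Since $L_P(f-v)\le1/\tau$, we have $|v|\le2/\tau$. Apply Theorem 4.1 to $u=\tau v/2$, for which $\lambda(u)\le\tau^2$. For some $\pi$, every atom satisfies $|(v^\pi,b)|\le2A\tau^{1/3}=\epsilon^2/M$. With $h$ chosen for this $\pi$,
$$\|v\|^2=(v^\pi,f^\pi-h)+(v^\pi,h)\le\epsilon\|v\|+\epsilon^2.$$
Hence $\|v\|\le2\epsilon$.

(b) Let $K=(AM/\epsilon)^{3/2}$, and let $\mu\ge0$ be the least loss of a real $g$ with $L_P(g)\le K$. By the minimax theorem, some $s:\{0,1\}^n\to J$ satisfies
$$\mathrm E[s]-K\lambda(sf)=\mu.$$
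In particular, $\mathrm E[s]\ge\mu$ and $\lambda(sf)\le1/K$. Apply Theorem 4.1 to $u=sf$. For some $\pi$, every $M$-combination $h$ has loss at least
$$\mathrm E[s]-|(u^\pi,h)|\ge\mu-AMK^{-2/3}=\mu-\epsilon.$$
Hence $\mu\le\beta+\epsilon$. □

**Corollary 4.2** *Let $\mathcal F$ be padding-closed and let $q$ be a constant. Suppose that for all $N,s,\epsilon$ there is a dictionary with list exponent $q$ in which every member of $\mathcal F$ with $N$ variables and size at most $s$ is within $\epsilon$, in norm, of a $\mathrm{poly}(N,s,1/\epsilon)$-combination. Then the KM algorithm learns $\mathcal F$ in polynomial time.*

**Proof** For a target with $n$ variables, take $N=n(n+1)^{8(q+6)}$ in Corollary 4.1(a). Then $1/\tau$ is polynomial, and Theorem 2.1 applies. □

The padding and the dictionary appear only in the analysis. The learner runs the ordinary KM algorithm on the unpadded target.

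### 4.1 Proof of Theorem 4.1

We examine the search tree of the KM algorithm from the point of view of one atom. If the atom correlates with two distant nodes, then the first node nearly determines the atom, and the atom nearly determines many further coordinates of $\pi$. This is unlikely for a random $\pi$, so each atom sees only a narrow part of the tree.

For $0\le t\le n$ and $\alpha\subseteq[t]$, let
$$u_{t,\alpha}(x)=\sum_{S\cap[t]=\alpha}\hat u(S)\chi_S(x)=\chi_\alpha(x)\mathop{\mathrm E}_{z\in\{0,1\}^t}\big[u(z,x_{t+1},\dots,x_n)\chi_\alpha(z)\big].$$
These functions take values in $[-1,1]$. They form a binary tree with root $u$, in which each internal node is the sum of its two children. On every level, $\sum_\alpha\|u_{t,\alpha}\|^2\le1$.

Fix an integer $\ell\ge1$ and a threshold $0<\theta\le1$. A node is *live* for $(\pi,b)$ if $|(u_{t,\alpha}^\pi,b)|\ge\theta$. Call $\pi$ *bad* if, for some atom $b$, two nodes $(t,\alpha)$ and $(t,\beta)$ with $|\beta\setminus\alpha|\ge\ell$ are both live.

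**Lemma 4.2** $\Pr[\pi\text{ is bad}]\le n\,\theta^{-6}(N/\theta)^q\,m^{-\ell}$.

**Proof** A node that is ever live has norm at least $\theta$. Thus there are at most $n\theta^{-4}$ triples $(t,\alpha,\beta)$ to consider, and they do not depend on $\pi$ or $b$. Fix one of them, put $I=\beta\setminus\alpha$, and fix $\pi$ outside $I$.

By Lemma 2.1(a), the function $u_{t,\alpha}^\pi$ is now fixed. So at most $(N/\theta)^q$ atoms make $(t,\alpha)$ live. By Lemma 2.1(b), each of these atoms makes $(t,\beta)$ live for at most $\theta^{-2}$ values of $\pi_I$. There are at least $m^\ell$ values of $\pi_I$, and the bound follows. □

**Lemma 4.3** *If $\pi$ is not bad, then every atom satisfies*
$$|(u^\pi,b)|\le(n+1)^{\ell-1}\lambda(u)+2n(n+1)^{2\ell-2}\,\theta.$$

**Proof** Any two live sets on one level differ in at most $2\ell-2$ coordinates. So each level has at most $R=(n+1)^{2\ell-2}$ live nodes.

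Split the root into its children, and keep splitting the live internal nodes that appear. This writes $u$ as a sum of at most $2nR$ nodes that are not live and at most $R$ live leaves. Each node of the first kind contributes at most $\theta$ to the inner product. The leaves are distinct terms $\hat u(S)\chi_S$, so their sum has norm at most $\sqrt R\,\lambda(u)$. □

**Proof of Theorem 4.1** Assume $\lambda=\lambda(u)>0$, and put $\nu=n+1$. Let $\ell$ be the least integer with $\ell\ge2q+2$ and $\nu^{-3\ell}\le\lambda$. Set $\theta=\nu^{-4\ell}$.

Then $\theta^{-(q+6)}\le m^{\ell/2}$. By Lemma 4.2, $\pi$ is bad with probability at most
$$n^{q+1}m^{q-\ell/2}\le n^{q+1}/m<1/2.$$
For every other $\pi$, Lemma 4.3 gives
$$|(u^\pi,b)|\le\nu^{\ell-1}\lambda+\nu^{-2\ell}.$$
The second term is at most $\lambda^{2/3}$. If $\ell=2q+2$, the first term is at most $\nu^{2q+1}\lambda^{2/3}$. Otherwise minimality gives $\nu^{\ell-1}<\lambda^{-1/3}$, and the first term is at most $\lambda^{2/3}$. □

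**Example** The factor $A$ must be $n^{\Omega(q)}$. Fix $q\ge2$, split $n=qr$ variables into sets $I_1,\dots,I_q$ of size $r$, and let
$$u=\prod_{j=1}^q\Big(\frac1r\sum_{i\in I_j}\chi_{I_j\setminus\{i\}}\Big).$$
Then $|u|\le1$, $\lambda(u)=r^{-q}$ and $\|u\|=r^{-q/2}$. Take the atoms $u^\pi/\|u\|$ for all $\pi$. Their Gram matrix is nonnegative with row sums $m^q$, so at most $m^q/\theta^2$ of them have correlation $\theta$ with a function of norm at most 1. The list exponent is therefore $q$. Yet every padding of $u$ has correlation $r^{q/6}\lambda(u)^{2/3}$ with an atom.

## 5 Applications

**DNF.** Gheorghiu [9, Appendix B], following [6], proves that for $1/n\le\epsilon\le1/8$ there is a read-once DNF $f$ on $n$ variables such that $\mathrm E|f-g|\le2\epsilon$ forces $L_P(g)\ge n^{\Omega(\log(1/\epsilon))}$. By Corollary 4.1(b), in any dictionary with list exponent $q$ on $n(n+1)^{8(q+6)}$ variables, some read-once DNF needs
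$$M\ge n^{\Omega(\log(1/\epsilon))-O(q)}$$
to reach absolute error $\epsilon$. For fixed $q$, this is superpolynomial whenever $\epsilon\to0$. The agnostic DNF learner of [9] runs in polynomial time at $\epsilon=1/\log n$. Its separation from Fourier approximation thus extends to every dictionary with property 2.

**Mansour's conjecture.** The conjecture [17] states that, for $\epsilon\le1/2$, every $s$-term DNF is within $\epsilon$, in norm, of a function with $(2s)^{O(\log(1/\epsilon))}$ Fourier coefficients.

**Corollary 5.1** *Mansour's conjecture holds if and only if there is a constant $q$ such that, for all $N,s$ and $\epsilon\le1/2$, some dictionary with list exponent $q$ approximates every $s$-term DNF on $N$ variables within $\epsilon$ by a $(2Ns)^{O(\log(1/\epsilon))}$-combination.*

**Proof** If the conjecture holds, take the parity basis. For the converse, the case $\epsilon<2^{-s}$ is trivial, because inclusion–exclusion gives $L_P(f)\le2^{s+1}$. Otherwise delete the terms wider than $\log(4s/\epsilon^2)$. This moves $f$ by at most $\epsilon$ and leaves $\mathrm{poly}(s)$ relevant variables. Now apply Corollary 4.1(a) and rescale $\epsilon$. □

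**Codes.** Akavia, Goldwasser and Safra [1] use Fourier concentration to obtain list decoding. For padding-closed codes, concentration is necessary. If the codewords themselves form dictionaries with a constant list exponent, then Corollary 4.1(a) with $M=1$ puts every codeword within $\epsilon$ of a function with $\mathrm{poly}(n,1/\epsilon)$ Fourier coefficients.

**Unknown groups.** Finally, we let the basis depend on the target.

**Definition 5.1** *A* $k$-block group *on $\{0,1\}^n$ is given by a partition of the variables into blocks of size at most $k$, and a group law on the assignments to each block. Its basis $\mathcal B_G$ consists of the products, with one factor per block, of the functions $\sqrt d\,\rho(x)_{ij}$. Here $\rho$ ranges over a complete set of inequivalent irreducible unitary representations of the block's group, and $d$ is the degree of $\rho$.*

These include the product groups of [4]. The functions with $L_{\mathcal B_G}(f)\le M$ for *some* $k$-block group $G$ form a padding-closed class. For $k=3$ and $M=1$, the class contains
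$$f=(-1)^{(x_1x_2+x_3)+(x_4x_5+x_6)+\cdots}.$$
To see this, identify each block with $\mathbb Z_2^3$ by $(a,b,c)\mapsto(a,b,ab+c)$. Since $\lambda(f)=2^{-n/3}$, Theorem 4.1 shows that no fixed dictionary with property 2 even correlates noticeably with every member of the class. Nevertheless the class is learnable.

**Theorem 5.1** *Fix $k$. One algorithm, given $M$ and $\epsilon$, learns in time $\mathrm{poly}(n,M,1/\epsilon)$ every boolean $f$ with $L_{\mathcal B_G}(f)\le M$ for some $k$-block group $G$. It is told neither the blocks nor the group laws.*

The degree of the polynomial depends on $k$. The proof is in Appendix A.

## 6 Conclusions

For padding-closed classes, parities are a best choice of orthonormal basis. Up to a polynomial, they are also a best choice among all dictionaries whose large coefficients can be listed.

Neither hypothesis can be dropped. For even $n$, the functions $\pm(-1)^{\sum_{i<j}x_ix_j}\chi_S$ form a class closed under permuting and negating variables. They have $L_P=2^{n/2}$, although up to sign they are an orthonormal basis. Without a bound on list size, any class could serve as its own dictionary.

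Our lower bounds therefore leave room for algorithms that fit the basis to the target, or that return one representative from a large cluster of correlated atoms. The quadratic Goldreich–Levin algorithm of [2] and Theorem 5.1 are of this kind. We do not know whether Theorem 5.1 extends to blocks of logarithmic size.

## A Proof of Theorem 5.1

Fix integers $Q\ge2$ and $\Delta\ge1$. All constants below may depend on them. Let $\omega$ be a primitive $Q$th root of unity, let $\gamma=\min_{j\in\mathbb Z_Q\setminus\{0\}}|1-\omega^j|^2$, and assume $\epsilon\le1/2$. Queried values are rounded to rationals, so arithmetic takes place in a fixed number field. "With high probability" means that repetition makes the failure probability smaller than any desired inverse polynomial.

Every $p:\{0,1\}^n\to\mathbb Z_Q$ is a unique multilinear polynomial. Two variables are *neighbors* if they share a monomial. We call $p$ *$\Delta$-local* if every variable has at most $\Delta$ neighbors. The derivative $\partial_ip=p|_{x_i=1}-p|_{x_i=0}$ depends only on the neighbors of $i$. The *distance* $d(p,c)$ is the number of variables on which $p-c$ depends.

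**Theorem A.1** *Given queries to $f$ with $|f|\le1$, suppose that $|(f,\omega^p)|\ge\epsilon$ for some $\Delta$-local $p$. In time $\mathrm{poly}(n,1/\epsilon)$ one can find, with high probability, a $\Delta$-local $c$ and a set $S$ with $|(f,\omega^c\chi_S)|\ge\epsilon^{O(1)}$.*

For quadratic polynomials modulo 2, a guarantee of this form is proved in [2], without assuming locality. Our algorithm adds one variable at a time, as in [11], and maintains a well-separated list, as in [3]. Lemma A.2 adapts the idea of fidelity amplification from [5].

**Lemma A.1** *There is a constant $0<a\le1$ such that, if $r$ is $2\Delta$-local and depends on every variable in $V$, then for all $h$,*
$$\sum_{|S\cap V|\le h}|\widehat{\omega^r}(S)|^2\le2^{h-a|V|}.$$

**Proof** Greedily choose $V'\subseteq V$ with disjoint closed neighborhoods and $|V'|\ge|V|/(2\Delta+1)^2$. Obtain $x'$ from a uniform $x$ by flipping each bit of $V'$ independently with probability $1/4$. Then
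$$\sum_S2^{-|S\cap V'|}|\widehat{\omega^r}(S)|^2=\mathrm E\,\omega^{r(x)-r(x')}=\prod_{i\in V'}\Big(\frac34+\frac14\,\mathrm E\,\mathrm{Re}\,\omega^{\partial_ir}\Big),$$
because $r(x)-r(x')$ is the sum of the independent terms $(x_i-x_i')\,\partial_ir(x)$. Each $\partial_ir$ is a nonzero function of at most $2\Delta$ bits. So each factor is positive and at most $1-2^{-2\Delta}\gamma/8$, and the bound follows. □

**Lemma A.2** *Given the table of $F:\{0,1\}^V\to\mathbb C$ with $|F|\le1$, one can list in time $2^{O(|V|)}$ tuples $(\phi_i)_{i\in V}$ of polynomials with the following property. For every $2\Delta$-local $r$ with $|(F,\omega^r)|\ge\epsilon$, some tuple has $\phi_i=\partial_ir$ for all but $O(\log(1/\epsilon))$ indices.*

**Proof** To *contract* the variable $i$ with $j\in\mathbb Z_Q$ is to replace $F$ by $(F|_{x_i=0}+\omega^{-j}F|_{x_i=1})/2$. A *reduction* $F^*$ is obtained by fixing some variables, contracting others, and leaving the rest free. There are $(Q+3)^{|V|}$ reductions, and we output one tuple for each. For free $i$, let $\phi_i$ minimize
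$$e_i(\phi)=\big\|F^*|_{x_i=1}-\omega^\phi F^*|_{x_i=0}\big\|$$
over polynomials $\phi$ in at most $2\Delta$ other free variables. For the remaining $i$, put $\phi_i=0$.

To see that some reduction works, we maintain a reduction $F^*$ and a restriction $r^*$ of $r$ to its free variables, starting from $F$ and $r$. Put $G=F^*\omega^{-r^*}$ and $\rho(G)=|\mathrm E\,G|/\|G\|$, with $\rho(0)=0$. Initially $\rho(G)\ge\epsilon$, and always $\rho(G)\le1$. If $z$ ranges over the assignments to a set of free variables, the restrictions $G_z$ satisfy
$$|\mathrm E\,G|\le\max_z\rho(G_z)\cdot\mathrm E_z\|G_z\|,\qquad\mathrm E_z\|G_z\|\le\|G\|.\tag{2}$$
For a small constant $\eta>0$, apply the following moves for as long as possible.

1. If some set of at most $4\Delta+1$ free variables has $\mathrm E_z\|G_z\|\le(1-\eta)\|G\|$, fix it so as to maximize $\rho$.
2. If some free $i$ has $\|\mathrm E_{x_i}G\|\le(1-\eta)\|G\|$, average $G$ over $x_i$. Then fix the neighbors of $i$ in $r^*$ so as to maximize $\rho$.

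In move 2, fixing the neighbors makes $\partial_ir^*$ a constant $j$. So the averaging amounts to contracting $i$ with $j$ in $F^*$ and setting $x_i=0$ in $r^*$. By (2), either move multiplies $\rho$ by at least $1/(1-\eta)$. The process therefore stops after removing $O(\log(1/\epsilon))$ variables, with $G\ne0$.

Since move 1 is now unavailable, every set of at most $4\Delta+1$ free variables has $\mathrm E_z(\|G_z\|-\|G\|)^2\le2\eta\|G\|^2$. For small $\eta$, this gives $\|G_z\|\ge\|G\|/2$ for every $z$. Since move 2 is unavailable, every free $i$ has
$$e_i(\phi_i)\le e_i(\partial_ir^*)=2\|G-\mathrm E_{x_i}G\|\le\sqrt{8\eta}\,\|G\|.$$
By the triangle inequality,
$$\big\|(\omega^{\phi_i}-\omega^{\partial_ir^*})\,F^*|_{x_i=0}\big\|^2\le32\eta\|G\|^2.$$

Suppose $\phi_i\ne\partial_ir^*$. They differ on some assignment to at most $4\Delta$ variables. Adjoining $x_i=0$ to that assignment, and using $|F^*|=|G|$, shows that the left side is at least $2^{-4\Delta}\gamma\|G\|^2/4$. This is a contradiction for small $\eta$.

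Hence $\phi_i=\partial_ir^*$ for all free $i$. This equals $\partial_ir$ whenever the neighbors of $i$ in $r$ are free as well. □

**Lemma A.3** *For each constant $\delta>0$ there is a constant $C$ such that the following holds for $D\ge C\log(1/\epsilon)$. Suppose $|f|\le1$, the polynomials $p$ and $c$ are $\Delta$-local, $d(p,c)\le D$, and $|(f,\omega^p)|\ge\epsilon$. Given $c$ and queries to $f$, one can list $\Delta$-local polynomials in time $\mathrm{poly}(n)2^{O(D)}$ so that, with high probability, one of them is within distance $\delta D$ of $p$.*

**Proof** Let $F=f\omega^{-c}$ and $r=p-c$, and let $J$ be the set of variables of $r$. Use Theorem 2.1 to find a list $\Gamma$ of size $2^{O(D)}$ containing all $S$ with $|\hat F(S)|\ge\epsilon2^{-D-1}$. The function $\omega^r$ has at most $2^D$ Fourier coefficients, all on subsets of $J$. Those outside $\Gamma$ contribute at most $\epsilon/2$ to $|(F,\omega^r)|$. By Cauchy–Schwarz,
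$$\sum_{S\in\Gamma}|\widehat{\omega^r}(S)|^2\ge\epsilon^2/4.$$

Let $\kappa>0$ be a small constant. Start with $V=\emptyset$. While some $S\in\Gamma$ has $S\subseteq J$ and $|S\setminus V|>\kappa D$, add its elements to $V$. This takes at most $1/\kappa$ steps. Lemma A.1, applied to $J\setminus V$, then gives
$$|J\setminus V|\le\big(\kappa D+2\log(2/\epsilon)\big)/a.$$

The algorithm does not know $J$, so it tries every $V$ of size at most $D$ that is a union of at most $1/\kappa$ members of $\Gamma$. For each $V$, it repeatedly fixes the other variables at random, queries the resulting table of $F$, and applies Lemma A.2. Each trial retains correlation $\epsilon/2$ with the restricted $\omega^r$ with probability at least $\epsilon/2$. Extend every tuple by $\phi_i=0$ outside $V$.

With high probability, some tuple has $\phi_i=\partial_ir$ except on $J\setminus V$, its neighbors, and $O(\log(1/\epsilon))$ further indices. Thus $g_i=\partial_ic+\phi_i$ equals $\partial_ip$ for all but $O(\kappa D+\log(1/\epsilon))$ *wrong* indices.

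Each tuple is turned into a polynomial $c'$ as follows. Replace $g_i$ by 0 if it depends on more than $\Delta$ variables. For $S\ne\emptyset$, include the monomial $j\prod_{i\in S}x_i$ in $c'$ if, for every $i\in S$, the coefficient of $\prod_{l\in S\setminus\{i\}}x_l$ in $g_i$ is $j$. Then $c'$ is $\Delta$-local, and every nonconstant monomial of $p-c'$ contains a wrong index. So $d(p,c')$ is at most $2\Delta+1$ times the number of wrong indices. This is at most $\delta D$ when $\kappa$ is small and $C$ is large. □

**Proof of Theorem A.1** Let $\delta=a/48$, let $D=C\log(2/\epsilon)$ for a large constant $C$, and let $\tau=(\epsilon/2)2^{-\delta D}$.

**Algorithm** DECODE

1. Choose $y\in\{0,1\}^n$ at random. Let $f_t$ be $f$ with the variables after $t$ fixed according to $y$. Set $\mathcal L_0=\{0\}$.
2. For $t=1,\dots,n$:
   - (a) Apply Lemma A.3, with correlation $\epsilon/2$, to $f_t$ and each member of $\mathcal L_{t-1}$.
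   - (b) For each candidate $c$ obtained, run the KM algorithm on $f_t\omega^{-c}$ with threshold $\tau$. Keep $c$ if the output contains a set $S_c$ of size at most $\delta D$.
   - (c) Let $\mathcal L_t$ be a maximal set of kept candidates with pairwise distances greater than $D/4$.
3. Output any $c\in\mathcal L_n$, together with $S_c$.

We first bound the lists, assuming the KM calls succeed. Let $L=|\mathcal L_t|$. The $L$ unit vectors $\omega^c\chi_{S_c}$ each have correlation at least $\tau/2$ with $f_t$. By Lemma A.1 applied to $c-c'$, their pairwise inner products have modulus at most $2^{\delta D-aD/8}$, which is at most $\tau^2/8$ for large $C$. Their Gram matrix therefore has norm at most $1+L\tau^2/8$. Hence $L\tau^2/4\le1+L\tau^2/8$, so $L\le8/\tau^2$ and the running time is polynomial.

For correctness, let $p_t$ be the corresponding restriction of $p$. Choose $\zeta$ of modulus 1 so that $Z_t=\mathrm{Re}\,\zeta(f_t,\omega^{p_t})$ has $Z_n\ge\epsilon$. The sequence $Z_n,Z_{n-1},\dots,Z_0$ is a martingale bounded by 1. By optional stopping, with probability at least $\epsilon/2$ it never falls below $\epsilon/2$.

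On that event, we claim that with high probability each $\mathcal L_t$ contains a polynomial within $D/2$ of $p_t$. This is clear for $t=0$. Since $d(p_t,p_{t-1})\le\Delta+1\le D/2$, step (a) produces some $c$ within $\delta D$ of $p_t$. The function $\omega^{p_t-c}$ has at most $2^{\delta D}$ Fourier coefficients, all on sets of size at most $\delta D$. One of these sets has $|(f_t,\omega^c\chi_S)|\ge\tau$, so $c$ survives step (b). By maximality, some member of $\mathcal L_t$ is within $D/4+\delta D\le D/2$ of $p_t$.

In particular, $\mathcal L_n$ is nonempty. One run thus succeeds with probability $\Omega(\epsilon)$, and repetition completes the proof. □

**Proof of Theorem 5.1** Take $Q=2^k$ and $\Delta=k$. Suppose that $|g|\le1$ and $|(g,b)|\ge\beta$ for some $b=\prod_jb_j$ in $\mathcal B_G$, where $\beta\le1/2$. Then $\prod_j\mathrm E|b_j|\ge\beta$.

A factor $b_j$ from a representation of degree $d\ge2$ has norm 1, and its value at the identity is $0$ or $\sqrt d$. Hence
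$$2-2\,\mathrm E|b_j|=\mathrm E(|b_j|-1)^2\ge2^{-k}(\sqrt2-1)^2.$$
There are therefore only $O(\log(1/\beta))$ such factors. Their product has norm 1 and depends on $O(\log(1/\beta))$ variables, so its Fourier $L_1$ norm is $\beta^{-O(1)}$. The remaining factors take values in the $Q$th roots of unity. Expanding the former in parities shows that $|(g,\omega^p)|\ge\beta^{O(1)}$ for some $k$-local $p$. Theorem A.1 then finds an explicit $v$ with $|v|=1$ and $|(g,v)|\ge\beta^{O(1)}$.

We finish with a standard boosting step (compare [8]). Maintain $h:\{0,1\}^n\to[-1,1]$, initially 0. While $\mathrm E|f-h|\ge\epsilon/2$, the function $g=(f-h)/2$ satisfies
$$(g,f)=\tfrac12\,\mathrm E|f-h|\ge\epsilon/4.$$
So $|(g,b)|\ge\epsilon/(4M)$ for some $b\in\mathcal B_G$, and we can find $v$ as above. By sampling, select $w$ among $\pm\mathrm{Re}\,v$ and $\pm\mathrm{Im}\,v$ with $(f-h,w)\ge\sigma$, where $\sigma=(\epsilon/M)^{O(1)}$.

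Replace $h$ by $h+\sigma w$, clipped to $[-1,1]$. This lowers $\|f-h\|^2$ by at least $\sigma^2$, so there are at most $\sigma^{-2}$ rounds. Stop when sampling confirms that $\mathrm E|f-h|\le\epsilon$. Then $\mathrm{sign}(h)$ has error at most $\epsilon$. □
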